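# Bandit Learning Can Miss the Unique Equilibrium of a Potential Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a $2\times2\times5$ potential game with a unique Nash equilibrium, which is strict, in which exponential weights with bandit feedback may stay away from equilibrium forever. Let the step-size and the exploration factor be proportional to $n^{-\beta}$ and $n^{-\alpha}$, with $0<\alpha<1$. If $1/2<\beta\le1$, play in this game converges to equilibrium almost surely. If $(1-\alpha)/2<\beta<1/2$, then with positive probability one player settles on an action that is not a best reply to any pair of mixed strategies. The Nash gap then stays bounded away from zero, and the empirical distribution of play converges to a correlated equilibrium that is not Nash. For any fixed initialization and schedule in this range, a scale parameter of the game brings the probability of failure arbitrarily close to $1$. The game has payoff ties away from equilibrium, but it is generic as defined by Cohen, Héliou and Mertikopoulos. Under that definition, their step-size threshold $1/2$ cannot be lowered.

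## 1 Introduction

In a potential game, every unilateral improvement raises a common objective [2]. One therefore expects independent learners to reach equilibrium if they take vanishing steps, keep exploring, and estimate their payoffs without bias.

Cohen, Héliou and Mertikopoulos [1] gave a result of this kind for exponential weights, with players who observe only their realized payoffs. Their theorem for vanishing exploration is stated for *generic* potential games, meaning that small payoff changes neither create nor destroy equilibria. It requires a step-size $\gamma_n\propto n^{-\beta}$ with $\beta>1/2$, and they conjectured that the summability condition behind this bound can be relaxed. This leads to the following question:

> *Is the threshold $\beta=1/2$ an artifact of the analysis, or can larger vanishing steps keep bandit learners away from equilibrium?*

We show that they can, even when the game has only one equilibrium and it is strict.

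**Paper outline and summary of results.** Section 2 defines a family of three-player potential games $\Gamma_\lambda$ that are generic in the above sense. For these games we prove three results.

*a*) With bandit feedback, exploration $\varepsilon_n\propto n^{-\alpha}$, $0<\alpha<1$, and $(1-\alpha)/2<\beta<1/2$, the Nash gap has a positive lower limit with positive probability. This probability tends to $1$ as $\lambda\to0$. The same holds for steps as small as $\sqrt{(\log n)/n}$ (Section 3).

*b*) For the same exploration rates and $1/2<\beta\le1$, play converges to the equilibrium almost surely (Section 3).

*c*) With semi-bandit feedback, no exploration and $0<\beta<1/2$, a suitable history-dependent noise, bounded and of mean zero, causes a similar failure when $\lambda$ is small (Section 4).

The failure comes from correlation. Two of the players become indifferent between their actions, so their strategies move only through estimation noise. Each one's realized payoff depends on the other's action, so their errors are correlated, and over time so is their play. The third player learns the best reply to this correlated history, although that reply is suboptimal at every single stage.

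The precise meaning of genericity matters here. The proofs in [1] use a stronger property than the stated definition: the games obtained by deleting actions must also have finitely many equilibria. Our games lack this property. They show that the definition in [1] cannot replace it.

**Related work.** Kleinberg et al. [4] studied the convergence of multiplicative weights in congestion games, and Palaiopanos et al. [5] showed that large constant steps can produce cycles and chaos. For vanishing steps and noisy feedback, [6, 7, 8] give general results on limit sets and on the local stability of equilibria and faces. Anagnostides et al. [9] proved exponential and doubly exponential lower bounds on convergence times in potential games.

The closest results are two deterministic counterexamples. Anagnostides et al. [10] keep continuous-time Euclidean FTRL away from stationarity on a smooth, non-analytic objective, and they note that their construction does not apply to finite games. Lin et al. [11] keep simultaneous regret matching away from equilibrium in a finite potential game with many players. Both use unplayed actions that are profitable now but unprofitable on average, and we use the same device. Our example concerns exponential weights in a fixed small game with a unique equilibrium. Its oscillations come from the algorithm's own estimator, and it needs no special initialization.

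Testing absent strategies against the long-run distribution on a face is the invasion-rate method of stochastic ecology [13]. The difference between best replies to correlated and to independent beliefs is classical in the theory of rationalizability [14]. Instability of a single EXP3 learner with tied arms is discussed in [12].

## 2 The setup

### 2.1 Game-theoretic preliminaries

For a mixed profile $X$ of a finite game, let $v_{ia}(X)=u_i(a;X_{-i})$ be the payoff of action $a$ of player $i$. The *Nash gap* is
$$\operatorname{Gap}(X)=\max_{i,a}\,[v_{ia}(X)-u_i(X)].$$
It vanishes exactly at Nash equilibria. A game has *potential* $F$ if, for each $i$, the difference $u_i-F$ does not depend on the action of player $i$.

### 2.2 The game

Players 1 and 2 choose signs $s,t\in\{-1,1\}$. We identify their mixed strategies with the means $x,y\in[-1,1]$. Player 3 chooses $j\in\{0,1,2,3,4\}$. Put $\delta=1/1000$ and
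$$
\begin{aligned}
g_0&=0, & g_1&=\delta(6+5y)+x(5+2y),\\
g_3&=11y+x, & g_2&=\delta(6+5y)-x(5+4y),\\
g_4&=-15-g_1-g_2-g_3 .
\end{aligned}\tag{2.1}
$$
These functions are affine in each variable. On $[-1,1]^2$ they satisfy $-30\le g_j\le12$ and $g_4\le-1$. For $0<\lambda\le1/30$, the game $\Gamma_\lambda$ has payoffs
$$
u_1=\lambda g_j(s,t)-(3+t),\qquad u_2=\lambda g_j(s,t)-(3+s),\qquad u_3=\lambda\,(g_j(s,t)-30).\tag{2.2}
$$
It has potential $\lambda g_j(s,t)$, and all payoffs lie in $[-5,0]$. The terms $3+t$ and $3+s$ affect what the players observe but not their incentives. Since $\sum_jg_j$ is constant, uniform exploration by player 3 gives the other two players no incentive either.

**Proposition 1.** *The only Nash equilibrium of $\Gamma_\lambda$ is $(s,t,j)=(1,1,3)$. It is strict, and it remains the only equilibrium under small payoff perturbations. Moreover,*
$$\max\{g_1,g_2\}\ge\delta\quad\text{on }[-1,1]^2.\tag{2.3}$$

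*Proof.* Inequality (2.3) follows from the identity
$$(5+4y)g_1+(5+2y)g_2=(10+6y)\,\delta(6+5y).\tag{2.4}$$
We also have $(5+2y)\partial_yg_1=2g_1+13\delta$, $(5+4y)\partial_yg_2=4g_2+\delta$ and $\partial_yg_3=11$. As $g_4<0$, this gives
$$j\ne0\ \text{ and }\ g_j(x,y)\ge0\quad\Longrightarrow\quad\partial_yg_j(x,y)>0.\tag{2.5}$$
At an equilibrium, every action used by player 3 has $g_j\ge\delta$, so (2.5) forces $y=1$. Then $g_3\ge10$, while every other $g_j$ is at most $9+11\delta$. Hence $j=3$, and so $x=1$. These three best replies are strict.

In a nearby game, all equilibria lie near this profile by upper hemicontinuity. There each player's equilibrium action is the only best reply, which proves the last claim. ∎

### 2.3 The exponential weights algorithm

We study Algorithm 2 of [1], a variable-step form of EXP3 [3]. Player $i$ starts from an arbitrary deterministic score vector $Y_i(1)$. At stage $n$, she sets
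$$
P_{ia}(n)=\frac{e^{Y_{ia}(n)}}{\sum_be^{Y_{ib}(n)}},\qquad X_i(n)=(1-\varepsilon_n)P_i(n)+\varepsilon_n\operatorname{unif}_i .
$$
The players draw actions $a_i(n)\sim X_i(n)$ independently and update
$$
Y_{ia}(n+1)=Y_{ia}(n)+\gamma_n\hat v_{ia}(n),\qquad \hat v_{ia}(n)=\frac{\mathbf 1\{a_i(n)=a\}}{X_{ia}(n)}\,u_i(a(n)).\tag{EW}
$$
We write $\mathbb E_n$ for expectation given the history $\mathcal F_n$ before the draws of stage $n$, and we put $\tau_n=\sum_{k<n}\gamma_k$. Our standing assumption on the schedule is the following.

**(A0)** The sequences $\gamma_n>0$ and $\varepsilon_n\in(0,1]$ are nonincreasing and tend to $0$, and $\tau_n\to\infty$. For some $\kappa\in(0,1)$, we have $\varepsilon_n\ge n^{\kappa-1}$ for all large $n$.

## 3 Learning with bandit feedback

### 3.1 The schedules

The counterexample needs two further conditions.

**(A1)** The sequence $n\gamma_n^2$ is eventually nondecreasing, and $n\gamma_n^2/\log\log n\to\infty$.

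**(A2)** For some $\kappa\in(0,1)$, we have $n\gamma_n^2\varepsilon_n\le n^{-\kappa}$ for all large $n$.

By decreasing $\kappa$, we use the same value in (A0) and (A2). Condition (A1) supplies enough noise for averaging to occur. Condition (A2) keeps the players from spending most of their time near pure strategies.

### 3.2 Non-convergence analysis

**Theorem 2.** *There is an absolute constant $\rho\in[2/153,\,2/27]$ with the following property. Fix any initial scores and any schedule satisfying (A0)–(A2), and run (EW) in $\Gamma_\lambda$. Then, with positive probability, all of the following hold.*

1. *Player 3 settles on action $0$:* $\ X_{30}(n)\ge1-\varepsilon_n-O(e^{-\lambda\delta\tau_n})$.
2. *Play stays away from equilibrium:* $\ \liminf_n\operatorname{Gap}(X(n))\ge\lambda\delta$.
3. *The empirical distribution of play converges to the correlated equilibrium in which $j=0$ and $(s,t)$ has the non-product law*
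$$\mu(s,t)=\tfrac14\left[1-\tfrac35\rho\,(s+t)+\rho\,st\right].\tag{3.1}$$

*Moreover, the probability of this event tends to $1$ as $\lambda\to0$.*

**Corollary 3.** *Let $\varepsilon_n\propto n^{-\alpha}$ with $0<\alpha<1$. Theorem 2 applies if $\gamma_n\propto n^{-\beta}$ with $(1-\alpha)/2<\beta<1/2$, and also if $\gamma_n\propto\sqrt{\log(n+1)/n}$.*

*Sketch of the proof.* The complete argument is in Appendices A–C. While player 3 favors action $0$, the other two players are almost indifferent. On the time scale $\sum\gamma_n^2$, their strategies move according to the diffusion operator
$$
\mathcal L\phi=(5+3y)\,\partial_x\big[(1-x^2)\partial_x\phi\big]+(5+3x)\,\partial_y\big[(1-y^2)\partial_y\phi\big]+(1-x^2)(1-y^2)\,\partial_x\partial_y\phi .\tag{3.2}
$$
The last term comes from the covariance of the two estimators. An expansion in Legendre polynomials shows that the long-run averages of $x,y,xy$ are $-3\rho/5,\,-3\rho/5,\,\rho$. The averages $\bar g_j$ of the functions $g_j$ are therefore
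$$
\bar g_1=\bar g_2=\delta(6-3\rho)-\rho,\qquad \bar g_3=-\tfrac{36}5\rho,\qquad \bar g_4\le-1,
$$
and so
$$\bar g_j\le-7\delta\qquad\text{for all } j\ne0.\tag{3.3}$$
Thus every alternative to action $0$ keeps losing score, although by (2.3) one of them is better at every stage.

The main difficulty is that (3.2) is not valid near the boundary of the square, where exploration and large importance weights take over. We show that the players spend only a small fraction of each late block of stages there. □

With square-summable steps, the same game is solved.

**Theorem 4.** *Suppose that (A0) holds and $\sum_n\gamma_n^2<\infty$. Then, from any initial scores, (EW) converges almost surely to the equilibrium of $\Gamma_\lambda$.*

Two remarks are in order. First, fix any $\alpha\in(0,1)$. By Corollary 3, no convergence theorem for potential games that are generic as defined in [1] can cover a range $\beta>\beta_0$ with $\beta_0<1/2$. For example, $\gamma_n=n^{-0.45}$ and $\varepsilon_n=n^{-0.2}$ satisfy both limit conditions in [1, Eq. (4.6)] and violate only the summability condition between them. Selecting or averaging late iterates does not help, since by (2.3) every profile with $X_{30}$ near $1$ has gap at least about $\lambda\delta$.

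Second, some degeneracy is necessary for this last schedule. Suppose that every game obtained by deleting actions has finitely many equilibria. The noise term in [1, Proposition 17] is bounded, so [1, Lemma 13] can be applied with a large moment exponent. The convergence proof given there then extends to $0<2\alpha<\beta\le1$. In $\Gamma_\lambda$ the degenerate face is $\{j=0\}$, and it contains no equilibrium.

## 4 Learning with semi-bandit feedback

In the semi-bandit model of [1] without exploration, the players use $X_i=P_i$ and update
$$Y_i(n+1)=Y_i(n)+\gamma_n'\,[v_i(a(n))+\xi_i(n)],\tag{4.1}$$
where the noise may depend on the history and satisfies $\mathbb E_n\xi_i(n)=0$.

**Theorem 5.** *Fix any initial scores, and let $\gamma'_n\propto n^{-\beta}$ with $0<\beta<1/2$. For every sufficiently small $\lambda$, there is such a noise process, bounded uniformly in $n$ and $\lambda$, with the following property. Under (4.1) in $\Gamma_\lambda$, the event*
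$$X_{30}(n)\to1\quad\text{and}\quad\liminf_n\operatorname{Gap}(X(n))\ge\lambda\delta$$
*has a probability that tends to $1$ as $\lambda\to0$.*

The proof, in Appendix C, uses the noise to imitate a bandit estimator run with a smaller step-size. Bounded noise satisfies the tail hypothesis of [1] for every exponent. So, for $\beta<1/2$, Theorem 1 and Corollary 2 of [1] fail under the definition of genericity stated there. They should be read with the stronger property that their proof uses.

## 5 Conclusion and perspectives

Unbiased estimates, vanishing steps and a unique strict equilibrium do not guarantee that exponential weights converges in a potential game. The covariance of the estimates, which the mean dynamics ignore, can correlate independent players and keep them away from equilibrium.

We have not treated $\beta=1/2$, or $\alpha\le1-2\beta$ with $\beta<1/2$. The latter range includes constant exploration. Our mechanism also uses three players, and we leave open whether two can stay away from equilibrium in the same sense.

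## A Basic estimates

Throughout, $\Delta$ denotes the increment from stage $n$ to stage $n+1$, and we often omit $n$. Fix $n_*$ such that $\varepsilon_n\le1/2$ and $\gamma_n\le1/20$ for $n\ge n_*$.

**Lemma 6.** *Let $n\ge n_*$. Suppose that a player with $K\le5$ actions draws $a$ and receives the payoff $-c$, where $c\in[0,5]$. Put $\theta=\gamma c/X_a$ and $r=P_a(1-e^{-\theta})$. Then*
$$\Delta P_b=-\frac r{1-r}\,(\mathbf 1\{b=a\}-P_b),\tag{A.1}$$
$$0\le r\le P_a\theta\le10\gamma,\qquad P_a\theta-r\le\tfrac12P_a\theta^2,\qquad \mathbb E_n[P_a\theta^2]\le50K\gamma^2.\tag{A.2}$$
*Consequently, with $v_b=-\mathbb E_n[c\mid a=b]$,*
$$\Delta P_b=O(\gamma),\qquad \mathbb E_n\Delta P_b=\gamma P_b\,(v_b-\langle P,v\rangle)+O(\gamma^2).\tag{A.3}$$

*Proof.* The update multiplies the weight of $a$ by $e^{-\theta}$ and the total weight by $1-r$. This gives (A.1). The bounds (A.2) follow from $P_a/X_a\le2$ and $\theta-\theta^2/2\le1-e^{-\theta}\le\theta$. They imply $\mathbb E_n|r/(1-r)-P_a\theta|=O(\gamma^2)$. Replacing $r/(1-r)$ by $P_a\theta$ in (A.1) and taking expectations gives (A.3). ∎

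**Lemma 7.** *Assume (A0) and $|u_i|\le U$. Put $M(m)=\sum_{n<m}\gamma_n[\hat v_{ia}(n)-v_{ia}(X(n))]$. For every $\eta>0$,*
$$
\mathbb P\Big(\sup_{m>N}\frac{|M(m)-M(N)|}{\tau_m}>\eta U\ \Big|\ \mathcal F_N\Big)\le\frac5{\eta^2}\sum_{n\ge N}\frac1{n^2\varepsilon_n}.
$$
*The right side tends to $0$ as $N\to\infty$. In particular, $M(m)=o(\tau_m)$ almost surely.*

*Proof.* The Hájek–Rényi–Chow inequality [15], for a square-integrable martingale and nondecreasing positive constants $\tau_m$, bounds the left side by
$$(\eta U)^{-2}\sum_{n\ge N}\mathbb E[(\Delta M(n))^2\mid\mathcal F_N]\,/\,\tau_{n+1}^2 .$$
Now use $\mathbb E_n(\Delta M)^2\le5U^2\gamma_n^2/\varepsilon_n$ and $\tau_{n+1}\ge n\gamma_n$. The series converges by (A0). ∎

## B Time averages of two indifferent players

This appendix treats players 1 and 2 alone, in a form that serves both feedback models. We assume (A0)–(A2) and proceed in four steps:

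1. Identify the averages associated with $\mathcal L$ (Lemma 8).
2. Show that $\mathcal L$ describes one step away from the boundary (Lemma 9).
3. Bound the time spent near the boundary (Lemma 10).
4. Deduce that time averages concentrate (Proposition 11).

**The process.** For $i=1,2$, let $Z_i$ be the score of $+1$ minus the score of $-1$. The means of $P_1$ and $P_2$ are $x_n=\tanh(Z_1(n)/2)$ and $y_n=\tanh(Z_2(n)/2)$.

Fix a starting stage $n_0$ and a stopping time $\sigma\ge n_0$. Suppose that the following holds whenever $n_0\le n<\sigma$. Given $\mathcal F_n$, the signs $s,t$ are independent with means $(1-\varepsilon_n)x_n$ and $(1-\varepsilon_n)y_n$. The $Z_i$ are updated as in (EW), with payoffs $-c_1$ and $-c_2$, where
$$c_1=3+t+e_1,\qquad c_2=3+s+e_2 .$$
For some $\mathcal F_n$-measurable $w_n\ge0$, the perturbations satisfy
$$|e_1|\le1,\qquad \mathbb E_n|e_1|\le w_n+\varepsilon_n,\qquad \big|\mathbb E_n[e_1\mid s=1]-\mathbb E_n[e_1\mid s=-1]\big|\le w_n,\tag{B.1}$$
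and likewise for $e_2$, with $t$ in place of $s$. Finally, for some constant $D$,
$$|Z_1(n_0)|,\ |Z_2(n_0)|\le D,\qquad \sum_{n_0\le n<\sigma}\gamma_nw_n\le D.\tag{B.2}$$

**Conventions.** The index $N\ge n_0$ ranges over powers of two. Put
$$V_N=N\gamma_N^2,\qquad I_N=\{n:\ N\le n<\min(2N,\sigma)\}.$$
For large $N$, assumptions (A0)–(A2) give
$$
\gamma_N,\varepsilon_N\le N^{-\kappa},\qquad \tfrac12\gamma_N^2\le\gamma_n^2\le\gamma_N^2\ \ (n\in I_N),\qquad \sum_{n<2N}\gamma_n^2=O(V_N\log N).\tag{B.3}
$$
By (A1), we also have $\sum_Ne^{-cV_N}<\infty$ for every $c>0$.

A statement holds *with summable error* if its failure probability is at most $\pi_N$, where $\sum_N\pi_N<\infty$. The sequence $\pi_N$ may depend only on $D$, the schedule and the stated accuracy. In particular, it does not depend on $n_0$, $\sigma$ or the perturbations. It suffices to prove such statements for large $N$.

**Lemma 8.** *There is $\rho\in[2/153,\,2/27]$ with the following property. For $\psi=x,\,y,\,xy$, put $\bar\psi=-3\rho/5,\,-3\rho/5,\,\rho$ respectively. For each such $\psi$ and each $\eta>0$, some polynomial $\phi$ satisfies*
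$$|\psi-\bar\psi-\mathcal L\phi|\le\eta\quad\text{on }[-1,1]^2.$$

*Proof.* Let $\ell_m$ be the Legendre polynomials, with $\ell_{-1}=0$. Put $\nu_m=m(m+1)$ and $d_m=\nu_m/(2m+1)$, so that $d_m\le\sqrt{\nu_m}/2$. We use the bound $|\ell_m|\le1$ on $[-1,1]$ and the classical identities
$$
((1-x^2)\ell_m')'=-\nu_m\ell_m,\qquad (1-x^2)\ell_m'=d_m(\ell_{m-1}-\ell_{m+1}),\qquad x\ell_m=\frac{(m+1)\ell_{m+1}+m\ell_{m-1}}{2m+1}.
$$
For $Q_{mk}=\ell_m(x)\ell_k(y)$, they give
$$
\begin{aligned}
5(\nu_m+\nu_k)Q_{mk}={}&-\mathcal LQ_{mk}-3\nu_m\,yQ_{mk}-3\nu_k\,xQ_{mk}\\
&+d_md_k\,(\ell_{m-1}-\ell_{m+1})(x)\,(\ell_{k-1}-\ell_{k+1})(y).
\end{aligned}
$$
For $(m,k)\ne(0,0)$, divide by $5(\nu_m+\nu_k)$ and expand the last three terms in the basis $Q$. A constant term occurs only for $(m,k)=(1,1)$, where it equals $(2/3)^2/20=1/45$. So the family $Q=(Q_{mk})_{(m,k)\neq(0,0)}$ satisfies
$$Q=z^0+TQ+\mathcal L\Phi .\tag{B.4}$$
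Here $\Phi$ is a family of polynomials, and the only nonzero entry of $z^0$ is $z^0_{11}=1/45$. The matrix $T$ has finitely many nonzero entries in each row. Its absolute row sums are at most
$$\frac35+\frac{4d_md_k}{5(\nu_m+\nu_k)}\le\frac35+\frac1{10}=\frac7{10}.$$

Put $z=\sum_{p\ge0}T^pz^0$, so that $z=z^0+Tz$. Iterating (B.4) $p$ times gives, for each $(m,k)$, a polynomial $\phi$ with
$$|Q_{mk}-z_{mk}-\mathcal L\phi|\le(7/10)^p\,(1+\|z\|_\infty).$$

It remains to locate $\rho:=z_{11}$. Every other entry of $z$ is at most $\frac7{10}\|z\|_\infty$ in absolute value, and $z\ne0$. Hence $\|z\|_\infty=|\rho|$, and so $|\rho-\frac1{45}|\le\frac7{10}|\rho|$. This gives $2/153\le\rho\le2/27$. Finally, the rows $(1,0)$ and $(0,1)$ of $z=z^0+Tz$ read $z_{10}=z_{01}=-3\rho/5$. ∎

We measure closeness to the boundary by
$$h_i=-\log(P_{i,+1}P_{i,-1}),\qquad\text{which satisfies}\qquad |Z_i|\le h_i\le|Z_i|+\log4 .$$

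**Lemma 9.** *Let $\phi$ be a polynomial and $R\ge3$. For $\max(n_0,n_*)\le n<\sigma$, we have $|\Delta\phi(x_n,y_n)|\le C\gamma_n$ and*
$$
\big|\mathbb E_n\Delta\phi-\gamma_n^2\,\mathcal L\phi(x_n,y_n)\big|\le C_R\,\gamma_n(w_n+\gamma_n^2+\gamma_n\varepsilon_n)+C\gamma_n^2\,\mathbf 1\{\max_ih_i(n)>R\}.
$$
*Here $C$ depends only on $\phi$, and $C_R$ only on $\phi$ and $R$.*

*Proof.* Apply Lemma 6 to player 1. By (A.1), $\Delta x=-\frac r{1-r}(s-x)=O(\gamma)$. With $\bar c_\pm=\mathbb E_n[c_1\mid s=\pm1]$, condition (B.1) gives
$$\mathbb E_n[P_s\theta\,(s-x)]=\tfrac12\gamma(1-x^2)(\bar c_+-\bar c_-)=O(\gamma w).\tag{B.5}$$
Hence $\mathbb E_n\Delta x=O(\gamma w+\gamma^2)$, and the same bounds hold for $y$. By Taylor's formula, this proves the first claim, and also the second when $\max_ih_i>R$.

Now let $\max_ih_i\le R$. All four probabilities $P_{i,\pm1}$ are then at least $e^{-R}$. So $\theta=O_R(\gamma)$ and $P_s/X_s=1+O_R(\varepsilon)$. Expanding $r/(1-r)=P_s\theta-\frac12P_s\theta^2+P_s^2\theta^2+O_R(\gamma^3)$ gives
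$$
\Delta x=-P_s\theta\,(s-x)+\gamma^2c_1^2\Big(\frac1{2P_s}-1\Big)(s-x)+O_R(\gamma^3+\gamma^2\varepsilon).
$$
In particular, $\Delta x=-\gamma c_1(s-x)+O_R(\gamma^2+\gamma\varepsilon)$.

In the expectation of any term of order $\gamma^2$, we may replace $c_1,c_2$ by $3+t,\,3+s$ and take $s,t$ to have means $x,y$. By (B.1), this costs $O_R(\gamma^2(w+\varepsilon))$. For such signs,
$$
\mathbb E(3+t)^2=10+6y,\qquad \mathbb E\Big[\Big(\frac1{2P_s}-1\Big)(s-x)\Big]=-x,\qquad \mathbb E(s-x)^2=\mathbb E[(3+s)(s-x)]=1-x^2 .
$$
Use (B.5) and the independence of $s$ and $t$. Up to errors $O_R(\gamma w+\gamma^3+\gamma^2\varepsilon)$, we get
$$
\begin{aligned}
\mathbb E_n\Delta x&=-\gamma^2(10+6y)\,x,\\
\mathbb E_n(\Delta x)^2&=\gamma^2(10+6y)(1-x^2),\\
\mathbb E_n[\Delta x\,\Delta y]&=\gamma^2(1-x^2)(1-y^2).
\end{aligned}
$$
The formulas for $y$ are symmetric. A second-order Taylor expansion of $\phi$ now gives (3.2). ∎

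**Lemma 10.** *For every $\eta>0$ there is $R\ge3$, depending only on $\eta$, $D$ and the schedule, such that with summable error*
$$\#\{n\in I_N:\ \max_ih_i(n)>R\}\le\eta N .$$

*Proof.* It suffices to treat $h=h_1$.

*Step 1: a bound on the maximum.* Let $\max(n_0,n_*)\le n<\sigma$. In the notation of Lemma 6, we have exactly
$$\Delta h=\theta+2\log(1-r).$$
By (A.2), $\Delta h\le(1-2P_s)\theta+P_s\theta^2$. Since $1-2P_s=-sx$,
$$\mathbb E_n\Delta h\le-\gamma x(\bar c_+-\bar c_-)+100\gamma^2\le b_n:=\gamma_nw_n+100\gamma_n^2.\tag{B.6}$$
Before stage $n_*$, the increments of $Z_1$ are at most $10\gamma_n/\varepsilon_n$ in absolute value, so they contribute only a constant.

Put $H_N=V_NN^{\kappa/4}$, and stop at $\sigma$, at $2N$, or when $h$ first exceeds $H_N$. By (B.2), (B.3) and (B.6), the stopped value of $h$ has expectation $O(V_N\log N)$. Markov's inequality gives
$$\mathbb P\big(h(n)>H_N\text{ for some }n\in I_N\big)=O(N^{-\kappa/4}\log N),\tag{B.7}$$
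which is summable.

*Step 2: an occupation inequality.* For $H>0$, put $F=2-e^{-h/H}\in[1,2]$ and $\chi(u)=e^{-u}-1+u$. Then
$$\Delta F=e^{-h/H}\,\big[\Delta h/H-\chi(\Delta h/H)\big].$$
The function $\chi$ is nonnegative. On $[0,\infty)$ it is increasing and at least $u^2/(2+u)$.

Suppose that $h\ge3$. The less likely action has $P_s\le2e^{-h}<1/8$, and it is drawn with probability $X_*\le2e^{-h}+\varepsilon$. If it is drawn, then $\log(1-r)\ge-2r\ge-2P_s\theta$. As $c_1\ge1$, this gives
$$\Delta h\ge(1-4P_s)\,\theta\ge\gamma/(2X_*).$$
Therefore
$$\mathbb E_n\chi(\Delta h/H)\ge X_*\,\chi\Big(\frac{\gamma}{2HX_*}\Big)\ge\frac{\gamma^2}{8H(\gamma+HX_*)}.$$
Define
$$q_n=\frac{\mathbf 1\{h(n)\ge3\}\;e^{-h(n)/H}}{8\,(\gamma_n+H\varepsilon_n+2He^{-h(n)})}.$$
With (B.6), we obtain $\mathbb E_n\Delta F\le(b_n-\gamma_n^2q_n)/H$. Since $1\le F\le2$, it follows that
$$\mathbb E_nF(n+1)\le F(n)\exp\big[(b_n-\tfrac12\gamma_n^2q_n)/H\big].$$
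The usual exponential supermartingale, stopped at $\sigma$, then gives
$$\mathbb E\exp\Big[\frac1H\sum_{n\in I_N}(\tfrac12\gamma_n^2q_n-b_n)\Big]\le2 .$$
For large $N$ we have $\sum_{I_N}b_n\le101V_N$ and $\gamma_n^2\ge\gamma_N^2/2$. So for every $u>0$, with probability at least $1-2e^{-u}$,
$$\frac1N\sum_{n\in I_N}q_n\le404+\frac{4Hu}{V_N}.\tag{B.8}$$

*Step 3: two choices of $H$.* First take $H=2/\kappa$ and $u=V_N$. The right side of (B.8) is then constant. If $R<h(n)\le\log N$, then (B.3) gives $1/q_n=O(N^{-\kappa/2}+e^{-R/2})$. So, with summable error, $I_N$ contains at most $N\cdot O(N^{-\kappa/2}+e^{-R/2})$ such stages.

Next take $H=H_N$ and $u=N^{\kappa/4}$. The right side of (B.8) is now $O(N^{\kappa/2})$. If $\log N<h(n)\le H_N$, then $e^{-h(n)}\le1/N\le\varepsilon_N$, and (A2) gives
$$1/q_n\le8e\,(\gamma_N+3H_N\varepsilon_N)=O(N^{-3\kappa/4}).$$
So, with summable error, $I_N$ contains at most $O(N^{1-\kappa/4})$ such stages.

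Larger values of $h$ are excluded by (B.7). None of the implied constants depends on $R$, so taking $R$ large proves the lemma. ∎

**Proposition 11.** *Let $\eta>0$. With summable error, for all $\psi\in\{x,y,xy\}$ and all $m\in I_N$,*
$$\Big|\sum_{n=N}^{m}\big(\psi(x_n,y_n)-\bar\psi\big)\Big|\le\eta N .$$

*Proof.* Put $\eta'=\eta/16$, and take $\phi$ from Lemma 8 with accuracy $\eta'$. By Lemma 9, the sum $\sum_{n=N}^m\gamma_n^2\mathcal L\phi(x_n,y_n)$ splits into four parts. We bound each uniformly in $m\in I_N$.

- The telescoping sum of $\Delta\phi$ is $O(1)=o(V_N)$.
- The martingale part has increments $O(\gamma_N)$. By the maximal Azuma–Hoeffding inequality, it exceeds $\eta'V_N$ in absolute value with probability at most $2e^{-cV_N}$, for some $c>0$.
- The boundary error is at most $C\gamma_N^2\,\#\{n\in I_N:\max_ih_i(n)>R\}$. By Lemma 10, we can fix $R$ so that it is at most $\eta'V_N$ with summable error.
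- The remaining error is at most $C_R\,[D+V_N(\gamma_N+\varepsilon_N)]=o(V_N)$.

Replacing $\mathcal L\phi$ by $\psi-\bar\psi$ costs at most $\eta'V_N$. Hence, with summable error,
$$\max_{m\in I_N}\Big|\sum_{n=N}^m\gamma_n^2\big(\psi(x_n,y_n)-\bar\psi\big)\Big|\le4\eta'V_N .$$
On $I_N$, the weights $\gamma_n^{-2}$ are nondecreasing and at most $2\gamma_N^{-2}$. Summation by parts bounds the unweighted sums by $2\cdot2\gamma_N^{-2}\cdot4\eta'V_N=\eta N$. ∎

## C Proofs of the theorems

Put $S_j=Y_{3j}-Y_{30}$ and $W_n=1-P_{30}(n)$. In the bandit model, also put
$$G_j(n)=g_j\big((1-\varepsilon_n)x_n,\ (1-\varepsilon_n)y_n\big),\qquad\text{so that}\qquad\mathbb E_n\Delta S_j=\lambda\gamma_nG_j(n).$$

### C.1 Proof of Theorem 2

*Step 1: reduction to Appendix B.* Condition on a history before stage $n_0$. Fix $B\ge0$ and let
$$\sigma=\inf\{n\ge n_0:\ \max_{j\neq0}S_j(n)>B-\lambda\delta\tau_n\}.$$
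Players 1 and 2 form the process of Appendix B with $e_1=e_2=-\lambda g_j(s,t)$.

Condition (B.1) holds with $w_n=60\lambda W_n$. Indeed, $|e_i|\le30\lambda\,\mathbf 1\{j\ne0\}$, which gives its first two parts. In the third part, the exploration of player 3 cancels because $\sum_jg_j$ is constant.

For $n_0\le n<\sigma$ we have
$$W_n\le4e^{B-\lambda\delta\tau_n}.\tag{C.1}$$
Comparison with an integral gives
$$\sum_{n_0\le n<\sigma}\gamma_nw_n\le240\,e^B\sum_n\lambda\gamma_ne^{-\lambda\delta\tau_n}\le240\,e^{B+\gamma_1}/\delta.\tag{C.2}$$
So (B.2) holds with a constant $D$ that depends only on $B$, $\gamma_1$ and a bound on $|Z_i(n_0)|$. It does not depend on $\lambda$ or $n_0$.

*Step 2: the scores of player 3.* Let $N\ge n_0$ be a power of two. Suppose that the conclusion of Proposition 11 holds on all the blocks $I_N,I_{2N},\dots$. The powers of two up to $k$ sum to at most $2k$. So, for a sufficiently small absolute constant $\eta$,
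$$\Big|\sum_{n=N}^{k}\big(g_j(x_n,y_n)-\bar g_j\big)\Big|\le\delta k\qquad(N\le k<\sigma).$$
Since $\gamma_n$ is nonincreasing, summation by parts gives
$$\Big|\sum_{n=N}^{m-1}\gamma_n\big(g_j(x_n,y_n)-\bar g_j\big)\Big|\le\delta\tau_m\tag{C.3}$$
for all finite $m$ with $N\le m\le\sigma$.

For large $N$, we also have $|G_j(n)-g_j(x_n,y_n)|\le\delta$ for all $n\ge N$. Next apply Lemma 7 with $U=60\lambda$. Outside an event whose probability tends to $0$ as $N\to\infty$, the martingale part of $S_j(m)-S_j(N)$ is at most $\lambda\delta\tau_m$ for all $m\ge N$.

Combining these bounds with (3.3), we obtain, with probability at least $1-\zeta_N$,
$$S_j(m)\le S_j(N)+7\lambda\delta\tau_N-4\lambda\delta\tau_m$$
for all $j\neq0$ and all finite $m$ with $N\le m\le\sigma$. Here $\zeta_N\to0$, and $\zeta_N$ depends only on $D$ and the schedule. Now suppose that, surely,
$$\sigma\ge N\quad\text{and}\quad \max_{j\ne0}S_j(N)\le B-7\lambda\delta\tau_N.\tag{C.4}$$
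Then a finite $\sigma$ would contradict the previous bound at $m=\sigma$. Hence (C.4) implies $\mathbb P(\sigma=\infty)\ge1-\zeta_N$.

*Step 3: small $\lambda$.* Take $n_0=1$ and $B=1+\max_j|S_j(1)|$. For $n\le N$,
$$|S_j(n)-S_j(1)|\le300\lambda\sum_{k<N}\gamma_k/\varepsilon_k .$$
So, for fixed $N$, (C.4) holds once $\lambda$ is small enough. Since $N$ is arbitrary, $\mathbb P(\sigma=\infty)\to1$ as $\lambda\to0$.

*Step 4: fixed $\lambda$.* Every finite history has positive probability. Consider the history in which player 3 cycles through $1,2,3,4$, while players 1 and 2 always choose an action of highest score.

For players 1 and 2, each update moves $Z_i$ toward or across zero by at most $10\gamma_1$. Hence $|Z_i(n)|\le\max(|Z_i(1)|,10\gamma_1)$.

For player 3, the score $Y_{30}$ is constant, and each play of $j$ lowers $S_j$ by at least $\lambda\gamma_n/X_{3j}(n)$. The stages at which $j$ is played carry a fraction $1/4+o(1)$ of $\tau_n$. Thus $S_j\to-\infty$, so $X_{3j}\to0$, and therefore $S_j(n)/\tau_n\to-\infty$.

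Condition on this history before a large power of two $n_0=N$, and take $B=0$. Then (C.4) holds, and $D$ does not depend on $N$. So $\sigma=\infty$ with positive probability.

*Step 5: behavior on $\{\sigma=\infty\}$.* Claim 1 follows from (C.1). By (2.3), player 3 can gain at least $\lambda\delta-30\lambda(1-X_{30}(n))$ at stage $n$. This gives claim 2.

Apply Proposition 11 and the Borel–Cantelli lemma with $\eta=1,\frac12,\frac13,\dots$. Almost surely on $\{\sigma=\infty\}$, the time averages of $x_n$, $y_n$ and $x_ny_n$ converge to the corresponding moments of $\mu$. By the strong law for bounded martingale differences, so do the averages of the realized $s$, $t$ and $st$, and the frequency of $j=0$ tends to $1$. This identifies the limit in claim 3.

The limit is a correlated equilibrium, because players 1 and 2 are indifferent when $j=0$, and (3.3) makes $0$ the best reply to $\mu$. The law $\mu$ is not a product, since its covariance is $\rho-9\rho^2/25>0$. ∎

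### C.2 Proof of Theorem 4

Put
$$f_n=\sum_jX_{3j}G_j,\qquad \bar G_n=\sum_jP_{3j}G_j,\qquad U_n=\sum_jP_{3j}(G_j-\bar G_n)^2 .$$
Since $\sum\gamma_n^2<\infty$, every martingale with increments $O(\gamma_n)$ converges. All limits below hold almost surely.

*Step 1: the potential converges.* The expected potential at stage $n$ is $\lambda f_n$. We have $\Delta X_i=(1-\varepsilon_n)\Delta P_i+O(\varepsilon_n-\varepsilon_{n+1})$. By (A.3), the leading contribution of each player to $\mathbb E_n\Delta f$ is a nonnegative multiple of a variance. Keeping only that of player 3 gives, for $n\ge n_*$,
$$\mathbb E_n\Delta f\ge\tfrac12\lambda\gamma_nU_n-O(\gamma_n^2+\varepsilon_n-\varepsilon_{n+1}).$$
The error is summable and $f_n$ is bounded. So $f_n$ converges to some $f_\infty$, and $\sum_n\gamma_nU_n<\infty$. Also $\bar G_n\to f_\infty$.

*Step 2: $f_\infty\ge0$.* By Lemma 6, the quantity $\log\sum_je^{Y_{3j}}$ has increments $\log(1-r)=O(\gamma_n)$. Their conditional means are at most $\lambda\gamma_n(\bar G_n-30)+O(\gamma_n^2)$. This quantity is at least $Y_{30}(n)$, which equals $-30\lambda\tau_n+o(\tau_n)$ by Lemma 7. Dividing by $\tau_n$ gives $f_\infty\ge0$.

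*Step 3: $y_n$ converges.* Write $g^-=\max(-g,0)$. By (2.5) and compactness, there are $c,K>0$ such that
$$\partial_yg_j+K(g_j^-)^2\ge2c\quad\text{on }[-1,1]^2,\qquad j\ne0 .$$
Let $J_n=\sum_jP_{3j}\,\partial_yg_j$, evaluated at the same point as $G_j(n)$. We have $(G_j^-)^2\le2(G_j-\bar G_n)^2+2(\bar G_n^-)^2$, and $\bar G_n^-\to0$ by Step 2. So, for all large $n$,
$$J_n\ge cW_n-2KU_n.\tag{C.5}$$
Because $\sum_jg_j$ is constant, $v_{2,+1}-v_{2,-1}=2\lambda(1-\varepsilon_n)J_n$. Hence, by (A.3),
$$\mathbb E_n\Delta y=\lambda\gamma_n(1-\varepsilon_n)(1-y_n^2)J_n+O(\gamma_n^2).$$
The negative parts of these drifts are summable, and the martingale part of $y_n$ converges. Since $y_n$ is bounded, it converges to some $y_*$.

*Step 4: identifying the limit.* By (2.4), the combination $(5+4y_*)G_1(n)+(5+2y_*)G_2(n)$ has a positive limit. Lemma 7 then gives $\max(S_1,S_2)\to\infty$, so $W_n\to1$.

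Now (C.5) and Lemma 7 give $Z_2\to\infty$, that is, $y_*=1$. At $y=1$, the function $g_3$ exceeds every other $g_j$ by at least $1-11\delta$. So Lemma 7 gives $P_{33}\to1$. Finally, $v_{1,+1}-v_{1,-1}\to2\lambda$, and Lemma 7 gives $x_n\to1$. ∎

### C.3 Proof of Theorem 5

Put $\omega=(1/2-\beta)/4$, and introduce the auxiliary schedule
$$\gamma_n=n^{\omega-1/2},\qquad \varepsilon_n=n^{-3\omega}.$$
It satisfies (A0)–(A2), and the ratio $\gamma_n/(\gamma_n'\varepsilon_n)$ is constant. Let $\tau_n'=\sum_{k<n}\gamma_k'$ and $B=1+\max_j|S_j(1)|$. Define $\sigma$ as in Section C.1, with $n_0=1$ and $\tau'_n$ in place of $\tau_n$.

*The feedback.* We specify vectors $\hat v_i(n)$ and set $\xi_i(n)=\hat v_i(n)-v_i(a(n))$. Player 3 always receives $\hat v_3=v_3(X(n))$. From stage $\sigma$ on, players 1 and 2 also receive $v_i(X(n))$.

For $n<\sigma$ and $i=1,2$, write $v_{ia}(X(n))=m_i+a\,d_i$ for $a=\pm1$. Then $|d_i|\le30\lambda W_n$. Draw auxiliary signs $s,t$ with means $(1-\varepsilon_n)x_n$ and $(1-\varepsilon_n)y_n$, independently of each other and of the actual actions. Let $\tilde X_{ia}$ denote their probabilities. Put
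$$e_1=-\frac{\gamma_n'}{\gamma_n}\,s\,d_1,\qquad \hat v_{1a}=m_1+\frac{\gamma_n}{\gamma_n'}\Big[3+(1-\varepsilon_n)y_n-(3+t+e_1)\frac{\mathbf 1\{s=a\}}{\tilde X_{1a}}\Big],$$
and define $e_2$ and $\hat v_2$ symmetrically. Then $\mathbb E_n\hat v_i=v_i(X(n))$, so $\mathbb E_n\xi_i=0$. Moreover, (4.1) updates $Z_1$ and $Z_2$ exactly as in Appendix B.

*The hypotheses of Appendix B.* Take $w_n=60\lambda W_n\gamma_n'/\gamma_n$, so that $|e_i|\le w_n/2$. The estimate (C.2), applied to $\gamma'_n$, gives (B.2) uniformly in $\lambda$. By (C.1) and $\tau_n'\ge(n-1)\gamma_n'$, for $n<\sigma$,
$$w_n\le240\,e^B\min\Big\{\frac{\lambda\gamma_n'}{\gamma_n},\ \frac1{\delta(n-1)\gamma_n}\Big\}.$$
The second entry tends to $0$ as $n\to\infty$ and does not involve $\lambda$. Hence, for small $\lambda$, we have $w_n\le1$ for all $n<\sigma$. This proves (B.1). Since $\tilde X_{ia}\ge\varepsilon_n/2$, it also shows that the noise is bounded uniformly in $n$ and $\lambda$.

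*Conclusion.* Proposition 11 now applies. The derivation of (C.3) used only that the weights are nonincreasing, so (C.3) holds with $\gamma'_n$ and $\tau'_m$. Here $\Delta S_j=\lambda\gamma_n'g_j(x_n,y_n)$ exactly. So Step 2 of Section C.1 applies with $\tau'$ in place of $\tau$, and with no martingale or exploration error. Step 3 applies too, because $|S_j(n)-S_j(1)|\le30\lambda\tau_N'$ for $n\le N$.

Thus $\mathbb P(\sigma=\infty)\to1$ as $\lambda\to0$. On that event $X_{30}(n)\to1$, and (2.3) gives the bound on the gap. ∎
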